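# Possible Null Distributions of the Distance-Based F-Test for Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance-based $F$-statistic for comparing two samples of networks has no universal null limit. We study which limits it can have. For i.i.d. data with finite mean squared distance, call a law attainable if it lies in the weak closure of the large-sample null limits. Over the class of metrics satisfying the quadrilateral inequality, the attainable laws are exactly an explicit family built from the spectra of graphons with values in $[-1,1]$. The Hamming distance on unweighted networks of growing size attains all of them. Every law attainable by metrics lies in the threefold dilation of this family, and the factor three is optimal. At the largest possible variance, metrics attain exactly the graphon laws.

The Quotient Ipsen–Mikhailov distance of Feng, Qiu and Miao behaves differently. With any positive spectral weight and a growing number of vertices, it attains every signed weighted chi-square law of mean one, with or without a normal component. For a fixed positive weight and a fixed level below $1/2$, its smallest distribution-free asymptotic critical value on unweighted networks with $v$ vertices has exact order $v$.

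**Key Words:** Object Data; PERMANOVA; Graphon; Quadrilateral Inequality; Projection Constant; Quotient Ipsen–Mikhailov Distance.

**Short Title:** Null Laws of the Distance-Based F-Test

## 1 Introduction

Networks, trees and other structured objects are often analyzed through their pairwise distances alone. A standard tool for comparing two such samples is the $F$-statistic of PERMANOVA (Anderson, 2001). Feng, Qiu and Miao (2021) adapted it to networks through the Quotient Ipsen–Mikhailov (QIM) distance, which multiplies an edit distance by a spectral factor. They derived the asymptotic mean and variance of $F$ for general distances. From a Euclidean example they concluded that no universal limit exists, and they described the two moment formulas as the best possible general theory. This leaves open what else all null limits have in common.

For a fixed population, the null limit is a weighted sum of chi-square variables (Gregory, 1977; Shi et al., 2021). The weights are the normalized eigenvalues of classical multidimensional scaling. For a Hilbert space distance they are nonnegative and sum to one, and Székely and Bakirov (2003) found the extremal tails. For other distances they may be negative. Lim and Mémoli (2022) studied these eigenvalues on metric measure spaces, and Kroshnin, Ma and Stepanov (2025) studied the numbers of positive and negative ones. We know of no earlier description of the weights that can occur outside the Hilbert case.

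We show that the answer is governed by graphons. Laws built from graphon spectra are known as limits of quadratic forms whose coefficients form a dense adjacency matrix (Bhattacharya, Diaconis and Mukherjee, 2017; Bhattacharya et al., 2022). Here the distances are unbounded, and the graphon records the cosines of angles between observations. Write $\mathcal L_1$ for the family of graphon laws, $\mathcal L_c$ for its dilation by $c$ about the mean, and $\mathcal L_\infty$ for the family with unrestricted weights. Under the assumptions of Section 2.2, the weak limits of null laws are as follows.

| Class of distances | Attainable laws | Result |
|---|---|---|
| Metrics with the quadrilateral inequality | Exactly $\mathcal L_1$ | Theorem 1 |
| All metrics | Between $\mathcal L_1$ and $\mathcal L_3$, with 3 optimal | Theorem 2 |
| All metrics, at the maximal variance 2 | Exactly the members of $\mathcal L_1$ with variance 2 | Theorem 3 |
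| QIM with positive spectral weight, any number of vertices | Exactly $\mathcal L_\infty$ | Theorem 4 |

For metrics, therefore, the universal theory extends well beyond two moments. For QIM it cannot be extended by any constraint on the weights that survives weak limits.

Section 2 defines the distances and the null limit. Section 3 treats metrics, and Section 4 treats QIM. Section 5 discusses limitations. The longest proof is in the Supplementary Text.

## 2 Method

### 2.1 Parameterization and Distances

A *distance* is a symmetric measurable function $d\ge0$, on a space with at least two points, that vanishes exactly on the diagonal. We do not assume the triangle inequality. Following Berg and Nikolaev (2008), put
$$[xx',yy']=\tfrac12\{d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')\}.$$
This is the bilinear form $-\frac12\iint d^2$ evaluated at $\delta_x-\delta_{x'}$ and $\delta_y-\delta_{y'}$. For $x,y\ne z$ define
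$$\cos_z(x,y)=\frac{[xz,yz]}{d(x,z)\,d(y,z)},\qquad \theta(d)=\sup_{x,y,z}|\cos_z(x,y)|.$$
Then $\theta(d)\ge1$, with equality exactly when $d$ is a metric.

The *quadrilateral inequality* is the stronger requirement
$$|[xx',yy']|\le d(x,x')\,d(y,y')\quad\text{for all }x,x',y,y'.\tag{1}$$
It holds in every CAT(0) space (Berg and Nikolaev, 2008), including Hilbert spaces and metric trees. It also holds for the square root of any metric, since the left side is then at most $\min\{d^2(x,x'),d^2(y,y')\}$.

Our networks are simple, undirected and unweighted, on $v$ labeled vertices. The Hamming distance $H(x,y)$ counts the edges present in exactly one of $x$ and $y$. Let $0=\psi_1\le\dots\le\psi_v$ be the square roots of the Laplacian eigenvalues of $x$. For $\psi\ge0$ set
$$\ell_s(\psi)=\frac{\gamma}{(\psi-s)^2+\gamma^2},\qquad M_s=\int_0^\infty\ell_s=\frac\pi2+\arctan\frac s\gamma,\qquad \rho_x=\frac{\sum_{i=2}^v\ell_{\psi_i}}{\sum_{i=2}^vM_{\psi_i}}.$$
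The spectral distance of Ipsen and Mikhailov (2002) is $IM(x,y)=\|\rho_x-\rho_y\|$, with the norm of $L^2(0,\infty)$. As in Jurman et al. (2015), the width $\gamma=\gamma_v$ is chosen so that the empty and complete networks are at distance one. Up to a constant factor that does not affect $F$, the QIM distance with spectral weight $\kappa$ is
$$d_q(x,y)=H(x,y)\{1+\kappa\,IM(x,y)\}.$$

### 2.2 The Two Sample Test and Its Null Limit

Split $X_1,\dots,X_n$ into groups $A$ and $B$ of sizes $n_A$ and $n_B$, and let $D_{ij}=d^2(X_i,X_j)$. The statistic is
$$F=\frac{n^{-1}\sum_{i<j}D_{ij}-S}{S/(n-2)},\qquad S=\frac1{n_A}\sum_{i<j\in A}D_{ij}+\frac1{n_B}\sum_{i<j\in B}D_{ij}.$$
We make three assumptions throughout.

1. The observations are i.i.d. from $P$, and $n_A/n$ has a limit in $(0,1)$.
2. The number $\tau=\frac12Ed^2(X_1,X_2)$ is positive and finite.
3. $\theta(d)<\infty$. This is automatic for metrics and on finite spaces.

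Put $a(x)=Ed^2(x,X_1)$, so that $Ea(X_1)=2\tau$. The doubly centered kernel is
$$K(x,y)=\tfrac12\{a(x)+a(y)-d^2(x,y)\}-\tau=E[xX_1,yX_1]-\tau.$$
With $\theta=\theta(d)$, two applications of the Cauchy–Schwarz inequality give
$$|K(x,y)|\le\theta\sqrt{a(x)a(y)}+\tau\le\sqrt{\theta a(x)+\tau}\,\sqrt{\theta a(y)+\tau}.\tag{2}$$
In particular $K$ is square integrable.

For independent standard normal variables $Z_0,Z_1,\dots$, weights $\lambda\in\ell^2$ and $\sigma\ge0$, write
$$Y(\lambda,\sigma)=1+\sum_{i\ge1}\lambda_i(Z_i^2-1)+\sigma Z_0.$$
The following lemma is standard.

**Lemma 1.** *As $n\to\infty$, $F$ converges in distribution to $Y(\lambda,0)$, where $\lambda$ lists the eigenvalues of $K/\tau$ on $L^2(P)$.*

*Proof.* The denominator tends to $\tau$ by the law of large numbers for U-statistics. Let $\xi_i=\sqrt{n_B/(nn_A)}$ on $A$ and $\xi_i=-\sqrt{n_A/(nn_B)}$ on $B$. Then $\sum\xi_i=0$ and $\sum\xi_i^2=1$, and the numerator equals $\sum_{i,j}\xi_i\xi_jK(X_i,X_j)$. Its diagonal part tends to $EK(X_1,X_1)=\tau$.

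Expand $K=\tau\sum_k\lambda_k\phi_k\otimes\phi_k$, with the $\phi_k$ orthonormal and of mean zero. By the central limit theorem and the law of large numbers, the first $m$ terms contribute $\tau\sum_{k\le m}\lambda_k(Z_k^2-1)$ to the limit of the off-diagonal part. The remainder has mean zero and variance at most $2\tau^2\sum_{k>m}\lambda_k^2$, uniformly in $n$. ∎

We call this limit the *null law* $\nu(d,P)$. A law is *attainable* by a class of pairs $(d,P)$ if it is a weak limit of their null laws.

## 3 Theoretical Properties of the Null Limit

### 3.1 Graphon Laws

Let $\mathcal L_\infty$ be the set of laws of all the variables $Y(\lambda,\sigma)$. For $k\ge2$, the $k$th cumulant is $2^{k-1}(k-1)!\,s_k$, where
$$s_2=\sum_i\lambda_i^2+\sigma^2/2,\qquad s_k=\sum_i\lambda_i^k\quad(k\ge3).$$
These numbers determine $\sigma$ and the nonzero weights. The moment generating function is finite near zero. Hence convergence of every $s_k$ to its value for a member of $\mathcal L_\infty$ implies weak convergence.

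A *graphon* here is a symmetric measurable function $W:[0,1]^2\to[-1,1]$. Its eigenvalues as an integral operator are denoted by $\lambda(W)$. For $0<c<\infty$ define
$$\mathcal L_c=\left\{\text{law of }Y(c\lambda(W),c\sigma):\ W\text{ a graphon},\ \sigma^2\le2(1-\|W\|_2^2)\right\}.$$
These sets increase with $c$, and members of $\mathcal L_c$ have variance at most $2c^2$. We call the members of $\mathcal L_1$ *graphon laws*.

We use the following compactness theorem (Lovász and Szegedy, 2007; Borgs et al., 2012). Every sequence of graphons has a subsequence and a limit graphon such that the sums $\sum_i\lambda_i^k$ converge for every $k\ge3$. Along this subsequence the ordered positive eigenvalues and the ordered negative eigenvalues, padded with zeros, converge term by term.

For a symmetric $m\times m$ matrix $C$ with unit diagonal, let $\nu(C)$ be the law of $m^{-1}\sum_{i,j}C_{ij}Z_iZ_j$. Its weights are the eigenvalues of $C/m$.

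**Lemma 2.**

*(i) For finite $c$, the set $\mathcal L_c$ is weakly compact. Each $s_k$ and each ordered weight is continuous on it.*

*(ii) Every law in $\mathcal L_1$ is a limit of laws $\nu(C)$ with $|C_{ij}|<1$ for $i\ne j$.*

*(iii) Every law in $\mathcal L_\infty$ is a limit of laws $\nu(C)$.*

*(iv) Let $L$ be a symmetric kernel on a probability space, with $|L(x,y)|\le u(x)u(y)$ and $Eu^2\le c$. Then $Y(\lambda(L),0)$ has its law in $\mathcal L_c$.*

*Proof.* (i) Pass to a subsequence along which the graphons converge to $W$ as above and $s_2$ converges. By Fatou's lemma, the limit of $s_2$ lies in $[c^2\|W\|_2^2,c^2]$. Thus all the $s_k$ and all the ordered weights converge to those of a member of $\mathcal L_c$. A law determines these quantities, so continuity follows as well.

(ii) Fix $q\in[0,1]$ and sample independent uniform points $U_1,\dots,U_m$. Given these points, choose the entries $C_{ij}$, $i<j$, independently. With probability $1-q$ take $W(U_i,U_j)$, and otherwise take a random sign with that mean.

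In $\operatorname{tr}(C/m)^k$, terms with a repeated index form a fraction $O(1/m)$, and terms with disjoint index sets are independent. So this trace converges in probability to $\sum_i\lambda_i(W)^k$ for $k\ge3$, and to $q+(1-q)\|W\|_2^2$ for $k=2$. Varying $q$ gives every permitted $\sigma$. Select a subsequence and a realization for which all traces converge, and multiply the off-diagonal entries by $1-1/m$.

(iii) Keep $\lambda_1,\dots,\lambda_j$. Append $N$ copies of each of the three numbers $\pm\sigma/(2\sqrt N)$ and $(1-\sum_{i\le j}\lambda_i)/N$. This list sums to one. Every real symmetric matrix is orthogonally similar to one with constant diagonal, so the list is the spectrum of some $C/m$. Let $N\to\infty$ and then $j\to\infty$.

(iv) We may assume $Eu^2>0$. Put $W=L/(u\otimes u)$, and reweight the underlying measure by $u^2/Eu^2$. Then $|W|\le1$ and $\lambda(L)=(Eu^2)\lambda(W)$. The sampling argument with $q=0$ works on any probability space. Together with (i), it places the law of $Y(\lambda(W),0)$ in $\mathcal L_1$. ∎

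The next lemma converts a matrix of cosines into a null law. The population has one common value and several rare ones.

**Lemma 3.** *Let $x_0,\dots,x_m$ be distinct points, and put $C_{ij}=\cos_{x_0}(x_i,x_j)$ for $i,j\ge1$. Then $\nu(C)$ is attainable by distributions on these points.*

*Proof.* Let $r_i=d(x_0,x_i)$. Give $x_i$ mass $p_i=\varepsilon/r_i^2$, and give the remaining mass to $x_0$. Put $R=\operatorname{diag}(r_i)$ and $G=RCR$, so that $G_{ij}=[x_ix_0,x_jx_0]$.

Double centering of the kernel $[xx_0,yx_0]$ gives
$$K=\sum_{i,j}G_{ij}(\mathbf 1_{x_i}-p_i)\otimes(\mathbf 1_{x_j}-p_j).$$
The nonzero eigenvalues of $K$ are therefore those of $G\Sigma$, where $\Sigma=\operatorname{diag}(p)-pp^{\top}$, and $\tau=\operatorname{tr}(G\Sigma)$. As $\varepsilon\to0$, we have $G\Sigma/\varepsilon\to RCR^{-1}$, which is similar to $C$ and has trace $m$. ∎

### 3.2 Metrics with the Quadrilateral Inequality

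**Theorem 1 (Classification).** *The laws attainable by the class of metrics satisfying (1) are exactly the graphon laws. Each graphon law is attainable by the Hamming distance on networks of growing size, using distributions on whose supports (1) holds.*

*Proof.* On pairs of points, under the measure $P\otimes P$, consider the kernel
$$L((x,x'),(y,y'))=\frac{[xx',yy']}{2\tau}=\sum_i\lambda_i\,\frac{\phi_i(x)-\phi_i(x')}{\sqrt2}\,\frac{\phi_i(y)-\phi_i(y')}{\sqrt2}.\tag{3}$$
The second equality follows from $[xx',yy']=K(x,y)-K(x,y')-K(x',y)+K(x',y')$. The functions on the right are orthonormal, so $L$ and $K/\tau$ have the same nonzero eigenvalues. Under (1), Lemma 2(iv) applies with $u=d/\sqrt{2\tau}$ and $c=1$. Since $\mathcal L_1$ is closed, it contains every attainable law.

For the converse, Lemma 2(ii) reduces the problem to attaining $\nu(C)$ when $|C_{ij}|<1$ for $i\ne j$. Take a large integer $\Lambda$ and disjoint sets $S_1,\dots,S_m$ of vertex pairs, with $|S_j|=\Lambda^j$. Let $x_0$ be the empty network. Let $x_j$ consist of all of $S_j$, together with $\lfloor(1+C_{ij})\Lambda^i/2\rfloor$ edges from $S_i$ for each $i<j$.

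The number of edges of $x_j$ is $|x_j|=\Lambda^j+O(\Lambda^{j-1})$. For $1\le i<j$,
$$H(x_i,x_j)=|x_i|+|x_j|-2|x_i\cap x_j|=|x_j|-C_{ij}\Lambda^i+O(\Lambda^{i-1}).$$
Hence $[x_ix_0,x_jx_0]=\Lambda^{i+j}\{C_{ij}+O(1/\Lambda)\}$ for all $i,j\ge1$. The cosine matrix at $x_0$ tends to $C$, and Lemma 3 applies.

It remains to check (1). For $0\le k<i$ and $0\le l<j$, bilinearity and the estimates above give
$$[x_ix_k,x_jx_l]=\Lambda^{i+j}\{C_{ij}+O(1/\Lambda)\},\qquad H(x_i,x_k)H(x_j,x_l)=\Lambda^{i+j}\{1+O(1/\Lambda)\}.$$
This proves (1) for $i\ne j$ and large $\Lambda$. For $i=j$ the two pairs share a point, and (1) follows from the triangle inequality. ∎

### 3.3 Universal Asymptotic Properties for General Metrics

Let $\mathcal M$ be the set of laws attainable by metrics. Define $t_\alpha(d)$ as the supremum over $P$ of the upper $\alpha$-quantile of $\nu(d,P)$. It is the smallest asymptotic critical value valid for every population. Let $q_\alpha$ be the upper $\alpha$-quantile of $Z_1Z_2$, which is positive for $\alpha<1/2$.

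**Theorem 2 (Optimal dilation).** *Let $1\le\theta<\infty$. Every distance with $\theta(d)=\theta$ has all its null laws in $\mathcal L_{2\theta+1}$. No smaller constant works for all such distances. In particular,*
$$\mathcal L_1\subsetneq\mathcal M\subset\mathcal L_3,\qquad \mathcal M\not\subset\mathcal L_c\quad\text{for }c<3.$$
*Moreover, for $0<\alpha<1/2$, every such distance satisfies*
$$q_\alpha\,\theta\le t_\alpha(d)\le1+(2\theta+1)\sqrt{2/\alpha}.\tag{4}$$

*Proof.* The inclusion in $\mathcal L_{2\theta+1}$ follows from (2) and Lemma 2(iv), with $u^2=1+\theta a/\tau$. Theorem 1 gives $\mathcal L_1\subset\mathcal M$.

For optimality put $b=2\theta+1$. Take the uniform distribution on $k\ge2$ classes of $N\ge2$ points each. Let $d^2=b+1$ between distinct points of one class, and $d^2=1$ between classes. The only possible cosines are $1$, $1/2$, $-\theta$ and $\sqrt{(\theta+1)/2}$, and $-\theta$ occurs. Thus $\theta(d)=\theta$.

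On mean-zero functions that are constant on classes, $K$ has eigenvalue $-(bN-b-1)/(2kN)$, with multiplicity $k-1$. On functions with mean zero in each class, it has eigenvalue $(b+1)/(2kN)$, with multiplicity $k(N-1)$. As $N\to\infty$, the squares of the latter eigenvalues have vanishing sum, and $\tau\to(1+b/k)/2$. The limit law therefore has $\sigma=0$ and exactly $k-1$ nonzero weights, each equal to $-b/(k+b)$.

On the other hand, a graphon $W=\sum_i\lambda_i\phi_i\otimes\phi_i$ of finite rank satisfies $|\sum_i\lambda_i|\le1$. To see this, let $\phi_i^{(j)}$ be obtained by averaging $\phi_i$ over the dyadic intervals $I$ of length $2^{-j}$. Then
$$\sum_i\lambda_i\|\phi_i^{(j)}\|_2^2=2^j\sum_I\int_{I\times I}W\in[-1,1],$$
and $\|\phi_i^{(j)}\|_2\to1$. So the limit law can lie in $\mathcal L_c$ only if $c\ge b(k-1)/(k+b)$. Since $\mathcal L_c$ is closed, letting $k\to\infty$ proves optimality.

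The upper bound in (4) is Chebyshev's inequality. For the lower bound let $c=\cos_z(x,y)$. By Lemma 3, the distance $d$ attains the law of
$$\tfrac12(Z_1^2+Z_2^2)+cZ_1Z_2\ \ge\ cZ_1Z_2.$$
When $x=y$ this law is $\chi^2_1$, which is the case $m=1$ of the lemma. The portmanteau theorem gives $t_\alpha(d)\ge|c|q_\alpha$. Take the supremum over $x,y,z$. ∎

The additional metric laws disappear at the largest possible variance.

**Theorem 3 (Laws of maximal variance).** *Every law in $\mathcal M$ has variance at most 2. Those with variance 2 are exactly the laws of*
$$1+\sum_i\lambda_i(W)(Z_i^2-1)+\sqrt{2(1-\|W\|_2^2)}\;Z_0,$$
*where $W$ ranges over all graphons.*

The variance bound is an elementary consequence of Heron's formula. The content of the theorem is the equality case, which is proved in the Supplementary Text.

The classification also gives sharp bounds on the leading weights. Let $\Pi_r$ be the maximal absolute projection constant of real $r$-dimensional normed spaces. Basso (2019, Theorem 1.2 and its proof) showed that $\Pi_r$ is the supremum of the sum of the $r$ largest eigenvalues of $C/m$. The supremum runs over all $m$ and all symmetric sign matrices $C$ with unit diagonal. Known values include $\Pi_2=4/3$ (Chalmers and Lewicki, 2010) and $\Pi_3=(1+\sqrt5)/2$ (Deręgowska and Lewandowska, 2022).

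**Corollary 1.** *Over metrics satisfying (1), the supremum of the sum of the $r$ largest positive weights is $\Pi_r$. The same holds over the laws in $\mathcal M$ with variance 2.*

*Proof.* By Theorems 1 and 3 and Lemma 2(i), both suprema equal the supremum over graphons. Sign matrices define step graphons. Conversely, the sampling argument in Lemma 2(ii), with $q=1$, approximates the ordered eigenvalues of any graphon by those of sign matrices. Padding with zeros is harmless, since duplicating every row and column only adds zeros to the normalized spectrum. Now apply Basso's formula. ∎

Under (1), the first two principal coordinates can thus "explain" up to $4/3$ of the total variance, and no more.

### 3.4 An Example with the Hamming Distance

Let two potential edges be present independently, each with probability $1/2$. Code them by signs $e_1,e_2$. For two such networks,
$$H^2=\tfrac32-e_1e_1'-e_2e_2'+\tfrac12e_1e_2e_1'e_2'.$$
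Hence $\tau=3/4$ and the weights are $2/3,\ 2/3,\ -1/3$. The null variance is 2, and the two leading weights sum to $\Pi_2$.

This space violates (1): two opposite sides of the square give $3$ on the left and $1$ on the right. Its null law is nevertheless a graphon law, as Theorem 3 requires. The graphon has three equal blocks, with value $1$ on the diagonal blocks and $-1$ elsewhere.

For $t\ge0$, the limiting tail probability is
$$E\exp(-3t/4-Z_3^2/4)=\sqrt{2/3}\,e^{-3t/4}.$$
At the 10% critical value of $\chi_1^2$, this is about $0.107$. That critical value is asymptotically valid for every Hilbert space distance (Székely and Bakirov, 2003), but two random edges already make it invalid for the Hamming distance.

## 4 Application to the QIM Distance

**Theorem 4.** *Fix $\kappa>0$.*

*(a) Over unweighted networks with any number of vertices, the laws attainable by $d_q$ are exactly those in $\mathcal L_\infty$.*

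*(b) On unweighted networks with $v$ vertices, $\theta(d_q)=\Theta(v)$ as $v\to\infty$. Consequently $t_\alpha(d_q)=\Theta(v)$ for every fixed $\alpha\in(0,1/2)$.*

We first record three properties of the spectral distance. Write $\hat\ell_s=\ell_s/M_s$.

**Lemma 4.** *The width $\gamma_v$ tends to $3/(2\pi)$. There are constants $c_1,c_2$ such that $IM\le c_1$ and $IM\le c_2H/v$ for all large $v$.*

*Proof.* Integration gives $\|\ell_s\|^2\le\pi/(2\gamma)$ and $\|\hat\ell_0\|^2=1/(\pi\gamma)$. Since $M_s\ge\pi/2$, we also have $\|\hat\ell_s\|^2\le2/(\pi\gamma)$.

The normalization is $\|\hat\ell_0-\hat\ell_{\sqrt v}\|=1$. Both functions are nonnegative, so it forces $\gamma_v\le3/\pi$. The quantity $\gamma\|\hat\ell_0-\hat\ell_s\|^2$ depends only on $s/\gamma$, and it tends to $1/\pi+1/(2\pi)$ as $s/\gamma\to\infty$. Hence $\gamma_v\to3/(2\pi)$. Each $\rho_x$ is a convex combination of the functions $\hat\ell_s$, so $\|\rho_x\|$ and $IM$ are bounded.

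For the last bound it suffices to add one edge. This adds to the Laplacian a positive semidefinite matrix of rank one and trace 2. By interlacing, the intervals $[\psi_i,\psi_i']$ between old and new frequencies do not overlap. The integral of $2t$ over their union is 2, so their total length is at most $\sqrt2$.

The maps $s\mapsto\ell_s\in L^2$ and $s\mapsto M_s$ are Lipschitz, uniformly for large $v$. Thus the numerator and denominator of $\rho_x$ each change by $O(1)$. The denominator is at least $(v-1)\pi/2$, which proves the bound. ∎

*Proof of Theorem 4(a).* Every weak limit of laws of the form $Y(\lambda,0)$ belongs to $\mathcal L_\infty$ (Nourdin and Poly, 2012). By Lemmas 2(iii) and 3, it remains to approximate any symmetric $m\times m$ matrix $C$ with unit diagonal by QIM cosines. We control the spectral factor with many small cliques, and the Hamming factor with a few large ones.

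*The spectral factor.* With $\gamma=3/(2\pi)$, define
$$g_s=\frac{\ell_0+(s-1)\ell_{\sqrt s}}{M_0+(s-1)M_{\sqrt s}},\qquad s=2,\dots,m+2.$$
These rational functions are linearly independent, because only $g_s$ has poles at $\sqrt s\pm i\gamma$. Their convex hull $\Delta$ is therefore an $m$-dimensional simplex in $L^2$.

An $s$-clique has Laplacian eigenvalues $0$ and $s$, the latter $s-1$ times. Given $f=\sum_s w_sg_s\in\Delta$, cover all but $o(v)$ vertices by disjoint cliques, with the number of $s$-cliques asymptotically proportional to $w_s/\{M_0+(s-1)M_{\sqrt s}\}$. The spectral density then tends to $f$ in $L^2$. Separate components on the remaining vertices do not affect this limit, since each eigenvalue contributes $O(1)$ to the numerator and denominator of $\rho_x$.

Choose a regular $m$-simplex, of some side $\varepsilon>0$, in the relative interior of $\Delta$. Every array of pairwise distances sufficiently close to $\varepsilon$ is then realized by points $f_0,\dots,f_m\in\Delta$. Indeed, the Gram matrix based at $f_0$ stays positive definite, and its Cholesky factor varies continuously.

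Put $r_j=\Lambda^j$ and $r_{ij}=(r_i^2+r_j^2-2C_{ij}r_ir_j)^{1/2}$. Prescribe
$$\|f_0-f_j\|=\varepsilon,\qquad 1+\kappa\|f_i-f_j\|=(1+\kappa\varepsilon)\frac{r_{ij}}{r_i+r_j}\quad(1\le i<j\le m).$$
As $\Lambda\to\infty$, the ratios $r_{ij}/(r_i+r_j)$ tend to one. Since $\kappa>0$, we can fix $\Lambda$ so large that these distances are realized in $\Delta$.

*The Hamming factor.* Reserve disjoint vertex sets $V_1,\dots,V_m$ with $|V_j|=\lfloor\sqrt{2r_j}\,v^{3/4}\rfloor$. On the reserved vertices, let $x_0$ be empty, and let $x_j$ consist of a clique on $V_j$. On the other vertices, give each $x_j$, including $x_0$, small cliques as above so that $\rho_{x_j}\to f_j$.

The small cliques contain $O(v)$ edges. Hence $v^{-3/2}H(x_0,x_j)\to r_j$ and $v^{-3/2}H(x_i,x_j)\to r_i+r_j$ for distinct $i,j\ge1$. It follows that
$$v^{-3/2}d_q(x_0,x_j)\to(1+\kappa\varepsilon)r_j,\qquad v^{-3/2}d_q(x_i,x_j)\to(1+\kappa\varepsilon)r_{ij}.$$
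Therefore $\cos_{x_0}(x_i,x_j)\to C_{ij}$. ∎

*Proof of Theorem 4(b).* Write $d=d_q$ and $c_3=1+\kappa c_1$, so that $H\le d\le c_3H$. Both $H$ and $IM$ satisfy the triangle inequality, and $H\le v^2/2$. Lemma 4 therefore gives
$$|d(x,z)-d(x,y)|\le c_3H(y,z)+\kappa H(x,y)\,IM(y,z)\le(c_3+\kappa c_2v/2)\,d(y,z).$$
To bound $\cos_z(x,y)$, assume without loss of generality that $d(y,z)\le d(x,z)$. Then $d(x,y)\le2c_3d(x,z)$. Factoring $d^2(x,z)-d^2(x,y)$ gives
$$2|\cos_z(x,y)|\le1+(1+2c_3)(c_3+\kappa c_2v/2)=O(v).$$

For the lower bound let $z$ be empty, let $x$ have one edge, and let $y$ be complete. Then $\rho_x=(1-\beta)\hat\ell_0+\beta\hat\ell_{\sqrt2}$ with $1/v\le\beta\le2/v$. Thus
$$IM^2(x,y)=1-2\beta\langle\hat\ell_0-\hat\ell_{\sqrt v},\ \hat\ell_0-\hat\ell_{\sqrt2}\rangle+O(v^{-2}).$$
The function $\hat\ell_{\sqrt v}$ tends weakly to zero. So the inner product tends to $h=\|\hat\ell_0\|^2-\langle\hat\ell_0,\hat\ell_{\sqrt2}\rangle$, evaluated at $\gamma=3/(2\pi)$. At this width $M_{\sqrt2}\ge3\pi/4$, so $\|\hat\ell_{\sqrt2}\|^2\le8/(9\pi\gamma)<\|\hat\ell_0\|^2$. Hence $h>0$.

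For large $v$ we obtain $IM(x,y)\le1-h/(2v)$, whereas $IM(z,y)=1$. Since $H(x,y)\le H(z,y)=\binom v2$, this gives $d(z,y)-d(x,y)\ge\kappa h(v-1)/4$. Consequently
$$\cos_z(x,y)\ge\frac{d(z,y)-d(x,y)}{2d(z,x)}\ge\frac{\kappa h(v-1)}{8c_3}.$$
The statement about $t_\alpha$ follows from (4). ∎

## 5 Conclusion and Discussion

How much of the null law of $F$ is universal depends on the geometry of the distance. The quadrilateral inequality gives exactly the graphon laws. The triangle inequality gives the same family up to a sharp factor of three, and exactly the same laws at maximal variance. QIM attains every law allowed by the general theory of quadratic statistics.

Feng, Qiu and Miao also considered an additive version of their distance, in which $\kappa\,IM$ is added to the edit distance. That version is a metric, so by (4) it has asymptotic critical values that depend neither on the population nor on $v$. For the product version with fixed $\kappa>0$, a population-free critical value must grow linearly in $v$. These results concern analytic calibration. The permutation test remains exact with either distance.

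Our limits take $n\to\infty$ before the population varies. Most of the constructions use rare outliers, so the samples needed to observe their laws may be very large.

Three questions remain open. We have not described $\mathcal M$ exactly below variance 2. We do not know whether the Hamming distance attains any law outside $\mathcal L_1$. Finally, over all metrics, Theorem 3 and Corollary 1 place the largest sum of $r$ weights between $\Pi_r$ and $\sqrt r$, and we do not know whether it equals $\Pi_r$.

## Supplementary Text: Proof of Theorem 3

Theorem 1 shows that all the stated laws belong to $\mathcal M$. We must prove the variance bound, and show that a law in $\mathcal M$ with variance 2 lies in $\mathcal L_1$.

### S1 The variance identity

For a metric put
$$\Gamma(x,y,z)=d^2(x,z)d^2(y,z)-[xz,yz]^2.$$
By Heron's formula, this is four times the squared area of the Euclidean triangle with the same sides. It is symmetric and nonnegative. It vanishes exactly when the triangle is *degenerate*, meaning that one side is the sum of the other two.

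For fixed $z$, the four terms of
$$[X_1z,X_2z]=K(X_1,X_2)-K(X_1,z)-K(X_2,z)+K(z,z)$$
are orthogonal in $L^2$. Since $a(z)=K(z,z)+\tau$, we obtain
$$E\Gamma(X_1,X_2,z)=\tau^2+2\tau K(z,z)-\|K\|_2^2-2EK(X_1,z)^2.$$
Integration over $z$ gives $E\Gamma=3(\tau^2-\|K\|_2^2)$. Hence
$$\operatorname{var}\nu(d,P)=2-\frac{2E\Gamma}{3\tau^2}\le2.\tag{5}$$
Variance is continuous on $\mathcal L_3$, so the bound extends to $\mathcal M$.

### S2 A limiting distance array

Suppose that the metric null laws $\nu(d_j,P_j)$ converge to a law $\nu$ of variance 2. Rescale so that $\tau=1$ for each $j$. By (5) and Lemma 2(i), $E\Gamma_j\to0$.

For i.i.d. observations from $P_j$, the arrays $(d_j(X_r,X_s))_{r,s\ge1}$ are tight in the product topology. Along a subsequence they converge in distribution to a random pseudometric $d_\infty$ on the positive integers. Its restrictions to disjoint blocks of four indices are i.i.d. Since $E\Gamma_j\to0$, all its triangles are almost surely degenerate.

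We use a theorem of Menger (1928); see also Richmond and Richmond (1997). A metric space in which all triangles are degenerate either embeds isometrically in the real line or has exactly four points. Call a quadruple *exceptional* if its triangles are degenerate but it does not embed in the line. Let $p$ be the probability that the first four indices are exceptional under $d_\infty$.

### S3 The case $p=0$

Define the excess in (1) by
$$e=\big(|[xx',yy']|-d(x,x')d(y,y')\big)_+.$$
Let $e_j$ be its value at four independent observations from $P_j$. The excess vanishes on the line, so $e_j\to0$ in probability. We next bound its third moment.

Bilinearity gives $[xx',yy']=[xx',yx']+[xx',x'y']$. In each bracket on the right, the two pairs share a point. The triangle inequality therefore yields
$$|[xx',yy']|\le d(x,x')\{d(y,x')+d(x',y')\}\le d(x,x')\{d(y,y')+2d(x',y')\}.$$
Thus $e\le2d(x,x')d(x',y')$.

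Let $b_1\ge b_2\ge b_3\ge b_4$ be the ordered values of $\sqrt a$ at the four points. By Minkowski's inequality, each distance is at most the sum of the values of $\sqrt a$ at its endpoints. By the symmetries of $e$, we may assume that $y$ has the largest value and that $a(x')\le a(x)$. Then
$$e\le8\sqrt{a(x)}\,\max\{\sqrt{a(x')},\sqrt{a(y')}\}\le8b_2b_3,\qquad e^3\le8^3(b_1b_2b_3)^2.$$
Summing over the four possible triples and using independence gives $Ee_j^3\le8^3\cdot4\cdot2^3$. Hence $Ee_j^2\to0$.

Let $L_j$ be the kernel (3). Obtain $\tilde L_j$ by truncating it at $\pm d_j(x,x')d_j(y,y')/2$. By Lemma 2(iv), the law with weights $\lambda(\tilde L_j)$ belongs to $\mathcal L_1$. Both kernels have Hilbert–Schmidt norm at most one, and $\|L_j-\tilde L_j\|_2^2=Ee_j^2/4$. For $k\ge2$ it follows that
$$|\operatorname{tr}L_j^k-\operatorname{tr}\tilde L_j^k|\le k\|L_j-\tilde L_j\|_2\to0.$$
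So $\nu$ is a limit of members of $\mathcal L_1$, and belongs to $\mathcal L_1$.

### S4 The case $p>0$

By independence, almost surely some block of four indices is exceptional. Menger's theorem then shows that $d_\infty$ almost surely has exactly four points, after identifying indices at distance zero.

*Uniform integrability.* Fix an exceptional distance array $(q_{rs})_{r,s\le4}$ in the support of the law of the first block. We claim that there are an open neighborhood $U$ of $q$ and constants $R,\eta>0$ with the following property. In any metric space, if the distances among $x_1,\dots,x_4$ lie in $U$ and $d(z,x_1)\ge R$, then
$$\sum_{r<s\le4}\Gamma(x_r,x_s,z)\ge\eta\,d^2(z,x_1).\tag{6}$$

Otherwise there are configurations whose first four distance arrays tend to $q$, with $t=d(z,x_1)\to\infty$ and every $\Gamma(x_r,x_s,z)/t^2\to0$. Along a subsequence, the bounded differences $d(z,x_r)-t$ have limits $y_r$. The definition of $\Gamma$ gives
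$$\Gamma(x_r,x_s,z)/t^2\to q_{rs}^2-(y_r-y_s)^2.$$
So the numbers $y_r$ embed $q$ in the line, which is a contradiction.

Let $U_j$ be the event that the distances among $X_1,\dots,X_4$ lie in $U$. By the portmanteau theorem, $\liminf_j\Pr(U_j)>0$. Put
$$h_j(x)=E\big(d_j^2(X_5,x)\,\mathbf 1\{d_j(X_5,x)\ge R\}\big).$$
Inequality (6) gives $\eta E\{h_j(X_1)\mathbf 1_{U_j}\}\le6E\Gamma_j\to0$. There are therefore points $o_j$ with $h_j(o_j)\to0$. Hence the variables $d_j^2(X_1,o_j)$ are uniformly integrable.

Put $w_j(x,x')=d_j(x,o_j)+d_j(x',o_j)$. The variables $w_j^2(X_1,X_2)$ are also uniformly integrable. Expanding the bracket at $o_j$ shows that $|L_j|\le w_j\otimes w_j/2$.

*Identification of the law.* Let $T_r=(X_{2r-1},X_{2r})$, and define
$$c_{k,j}=\frac1{k!}E\det\big(L_j(T_r,T_s)\big)_{r,s\le k}.$$
The determinant is bounded in absolute value by $k!\prod_rw_j^2(T_r)$, a product of independent uniformly integrable variables. Thus $c_{k,j}$ converges to the corresponding expectation $c_k$ for $d_\infty$. On four points, the signed measures of total mass zero form a space of dimension three. Hence $c_k=0$ for $k\ge4$.

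Expand the determinant over the cycles of permutations. A cycle of length one contributes $EL_j(T_1,T_1)=1$, and a cycle of length $k\ge2$ contributes $\operatorname{tr}L_j^k$. Applying the exponential formula and letting $j\to\infty$ gives the identity of formal power series
$$1+\sum_{k\ge1}c_kz^k=\exp\Big\{z+\sum_{k\ge2}\frac{(-1)^{k-1}s_k(\nu)}{k}z^k\Big\}.\tag{7}$$
Since $s_2(\nu)=1$, the left side is $1+z+c_3z^3$.

By Theorem 2, $\nu$ is the law of some $Y(\lambda,\sigma)$. The right side of (7) is then the Taylor series of the entire function
$$e^{z-\sigma^2z^2/4}\prod_i(1+\lambda_iz)e^{-\lambda_iz},$$
which has only real zeros. So $1+z+c_3z^3$ has only real zeros, which forces $-4/27\le c_3\le0$.

Choose a probability vector $(p_1,p_2,p_3)$ with $4p_1p_2p_3=-c_3$. Let $W$ have three blocks of these lengths, with value $1$ on the diagonal blocks and $-1$ elsewhere. Then
$$\det(I+zW)=1+z-4p_1p_2p_3z^3=1+z+c_3z^3.$$
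Comparing logarithms in (7) gives $s_k(\nu)=\operatorname{tr}W^k$ for every $k\ge2$. Thus $\nu$ is the law of $Y(\lambda(W),0)$, and belongs to $\mathcal L_1$. ∎
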